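# Critical memory exponents for Monte Carlo estimation of the score and observed information matrix in state space models

Claude

*Autonomous unpublished manuscript*

## Summary

We consider state space models given by a simulator whose noise inputs can be reused. The effect of noise more than $j$ steps old on the log observation density, and on its first two parameter derivatives, is assumed to be uniformly bounded by a known multiple of $(1+j)^{-a}$. No transition density is required. We study the smallest worst-case mean squared error with which the score and observed information matrix of $n$ observations can be computed from an average of $N$ simulator steps per observation, for $N$ above a constant. For the score it is of order $n/N$ when $a>1$. For the information matrix it is of order $n/N$ when $a>3/2$, but is $n^{4-2a+o(1)}/N$ when $1<a\leqslant 3/2$. When $a<1$, bounded error requires a number of steps exponential in $n^{1-a}$. The upper bounds are attained by unbiased estimates, built on a recursive algorithm that samples the smoothing distribution exactly at bounded expected cost per observation. Methods that cannot reuse noise do not attain the rate $n/N$ for the score, however large $a$ is.

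*Some key words:* Minimax risk; Observed information matrix; Path degeneracy; Perfect simulation; Score; State space model; Summable variation.

## 1. Introduction

Many state space models are specified by the program that generates them. Let $V_1,V_2,\ldots$ be independent noise variables whose laws $\mu_k$ can be sampled and do not depend on the parameter $\theta\in\mathbb R^d$. With $X_0$ fixed, let

$$X_k=F_{\theta,k}(X_{k-1},V_k),\qquad Y_k\mid X_k\sim g_\theta(\cdot\mid X_k).\tag{1}$$

The state space is arbitrary, so $X_k$ may hold the entire past. Once the data are fixed, $\log g_\theta(y_k\mid X_k)$ is a function $\ell_k$ of $\theta$ and of the noise string $V_{1:k}=(V_1,\ldots,V_k)$. The likelihood is

$$p_\theta(y_{1:n})=E\exp\Big\{\sum_{k=1}^n\ell_k(V_{1:k})\Big\}.\tag{2}$$

Only (2) is used below, so the $\ell_k$ may be any log-weights for which it holds. We take them to be twice continuously differentiable in $\theta$, and suppose that expectations of the form (2) can be differentiated twice under the integral sign. Our targets, at a fixed $\theta$, are the score $\nabla\log p_\theta(y_{1:n})$ and the observed information matrix $-\nabla^2\log p_\theta(y_{1:n})$.

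Cost is measured in *calls*. A call appends a chosen value $v_k$ to a string $v_{1:k-1}$ that has already been simulated, and returns $\ell_k$, $\nabla\ell_k$ and $\nabla^2\ell_k$ at $v_{1:k}$. It represents one step of the differentiated simulator from a saved state. The same noise value may be used in many calls. We write $|\cdot|$ for the Euclidean or Frobenius norm.

**Assumption 1.** There is a known nonincreasing sequence $(\gamma_j)_{j\geqslant0}$ such that, for $q=0,1,2$ and $0\leqslant j<k$,

$$|\nabla^q\ell_k(v_{1:k})-\nabla^q\ell_k(v'_{1:k})|\leqslant\gamma_j$$

whenever the two strings have the same last $j$ coordinates.

Fix $C_0\geqslant5$, and let $\mathcal M_a$ be the class of models and data satisfying Assumption 1 with $\gamma_j=C_0(1+j)^{-a}$. For suitable $C_0$ it contains the following examples.

- The state is $X_k=\sum_{i<k}\psi_i(\theta)V_{k-i}$, with bounded noise and $|\nabla^q\psi_i|=O(i^{-1-a})$ for $q\leqslant2$, and $\log g_\theta(y_k\mid x)$ has three uniformly bounded derivatives in $(\theta,x)$ on the range of the state.
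- The initial density and the transition density $f_\theta$ lie between positive multiples of a density $\kappa$ that can be sampled, while $\log g_\theta$ and the first two parameter derivatives of all log densities are bounded. Take $V_k\sim\kappa$ and $\ell_k=\log\{f_\theta(v_k\mid v_{k-1})g_\theta(y_k\mid v_k)/\kappa(v_k)\}$. Then $\gamma_j$ may be taken to vanish for $j\geqslant2$.

The second example is the strong mixing setting of Poyiadjis et al. (2011). They showed that path-space particle estimates can have asymptotic variance quadratic in $n$, proposed an $O(N^2)$ alternative with $N$ particles, and conjectured that its variance is linear. Linear variance, and mean squared error $O(n/N+n^2/N^2)$ for smoothed sums, were later established under strong mixing (Del Moral et al., 2010, 2015; Dubarry & Le Corff, 2013). Olsson & Westerborn (2017) and Dau & Chopin (2023) reduced the cost per observation to $O(N)$, and the couplings of Karjalainen et al. (2023) give unbiased estimates at total cost $O(n\log n)$.

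These methods need different pasts to be able to lead to the same state. If the state determines its past, the backward kernel is a point mass and the $O(N^2)$ method reduces to the path-space one. The usual remedies then truncate or discount old contributions, at the price of bias (Olsson et al., 2008; Lindsten et al., 2014; Nemeth et al., 2016; Tan et al., 2024). Chopin et al. (2011) obtained stability of the filter for path-dependent weights with geometrically fading memory. Lee et al. (2014) sample the smoothing distribution exactly without transition densities, at a cost quadratic in $n$.

We ask how much forgetting is needed for linear variance, whatever the algorithm. The answer differs for the score and the information matrix: the critical exponents in $\mathcal M_a$ are $1$ and $3/2$. Sections 2·1 and 2·2 construct the estimates and §2·3 gives the lower bounds. Section 3 treats parameter estimation, and the proofs are in the Appendix.

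Like strong mixing, Assumption 1 excludes unbounded Gaussian models. Our constants do not depend on $n$, $N$, the data or the state dimension, but they can be very large. The results concern attainable rates, and we make no claim about practical performance.

## 2. Monte Carlo approximations of the score and observed information matrix

### 2·1. *Exact recursive simulation and the score*

Put $\tau_t=\sum_{j>t}\gamma_j$ and $\Gamma=\tau_0$, and suppose that $\Gamma<\infty$. Fix a reference string $v^\circ$, simulated at a cost of one call per observation. Subtracting $\ell_k(v^\circ_{1:k})$ from $\ell_k$ changes our targets by known amounts, so in constructing estimates we may suppose that $|\nabla^q\ell_k|\leqslant\gamma_0$.

The model restarted at time $b$ has log-weights $\ell_k^b(v)=\ell_k(v^\circ_{1:b},v_{b+1:k})$. On the window $(b,e]$ it defines the probability measure

$$\pi^{b,e}(dv_{b+1:e})=\exp\Big\{\sum_{k=b+1}^e\ell_k^b(v)-\Lambda(b,e)\Big\}\prod_{k=b+1}^e\mu_k(dv_k),$$

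where $\Lambda(b,e)$ is the log normalizing constant. Thus $\Lambda(0,n)$ is the loglikelihood and $\pi_n=\pi^{0,n}$ is the smoothing distribution of the noise. Every restarted model satisfies Assumption 1. With $T^{b,e}=\sum_{k=b+1}^e\nabla\ell_k^b$, Fisher's identity says that the score is the mean of $T^{0,n}$ under $\pi_n$.

Our sampler tries to extend an exact draw by a long block. After a failure it deletes coordinates until what remains is again an exact draw. This is the principle of the randomness recycler of Fill & Huber (2000); see Feng et al. (2022) for related samplers of finite spin systems. The deletion rule adapts the random memory lengths used for chains with known transition probabilities by Berbee (1987), Kalikow (1990) and Comets et al. (2002). Here the transition probabilities of $\pi_n$ are not available.

Let $H$ be a function of $v_{1:m}$. Let $H_j$ be $H$ with $v_{1:m-j}$ replaced by $v^\circ_{1:m-j}$, so that $H_j=H$ for $j\geqslant m$. Suppose that $|H-H_j|\leqslant\epsilon_j$, where $\epsilon_j\downarrow0$. For $u<H(v)$, the *depth* of $u$ in $H$ is the least $j\in\{1,2,4,\ldots\}$ such that $u<H_j(v)-\epsilon_j$. It is the number of recent coordinates used to certify that $u<H(v)$.

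Since $\tau_t\to0$, we can choose an integer $D$ with

$$e^{-2\Gamma}D\geqslant1+e^{4\Gamma}\Big(1+4\sum_{t=1}^D\tau_t\Big).\tag{3}$$

When $y_n$ arrives, Algorithm 1 starts from its previous output $v_{1:m}$, where $m=n-1$, and repeats the following round until $m=n$. Each $U$ is a new standard exponential variable.

**Algorithm 1.** *Exact recursive simulation from $\pi_n$.*

*Step* 1. Put $m'=\min(m+D,n)$. Draw $v_{m+1:m'}\sim\pi^{m,m'}$ by rejection from the noise laws, and let

$$H(v_{1:m})=\Gamma-\sum_{k=m+1}^{m'}\{\ell_k(v)-\ell_k^m(v)\}.$$

Draw $U$. If $U\geqslant H$, keep the block, set $m=m'$ and end the round.

*Step* 2. Otherwise let $J$ be the depth of $U$ in $H$, using $\epsilon_j=\sum_{t=1}^D\gamma_{j+t}$. Discard the block and set $r=(m-J)^+$.

*Step* 3. While $m>r$, do the following. Draw $U$ and let $J_m$ be the depth of $\ell_m(v)-U$ in $\ell_m$, using $\epsilon_j=\gamma_j$. Replace $r$ by $\min\{r,(m-J_m)^+\}$, delete $v_m$ and decrease $m$ by one.

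**Theorem 1.** *Suppose that Assumption 1 holds with $\Gamma<\infty$. For every $n$, the output of Algorithm 1 at time $n$ has law $\pi_n$. The expected number of calls at time $n$ is bounded by a constant depending only on $(\gamma_j)$ and $D$.*

Blocks need not be accepted often. A success gains $D$ coordinates and has probability bounded below independently of $D$, whereas summability makes the expected loss from failure $o(D)$.

Run $N$ independent copies of Algorithm 1, and let $S_n$ be the average of $T^{0,n}$ over their outputs at time $n$. From now on, $c$ and $C$ denote positive constants depending only on $a$, $C_0$, $d$ and the tuning constants.

**Theorem 2.** *For every model in $\mathcal M_a$ with $a>1$, and all $n,N\geqslant1$, the estimate $S_n$ is unbiased, uses at most $CN$ expected calls per observation, and satisfies*

$$E|S_n-\nabla\log p_\theta(y_{1:n})|^2\leqslant Cn/N.$$

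### 2·2. *A window decomposition and the observed information matrix*

Exact draws do not by themselves give the information matrix with linear variance. The identity of Louis (1982) involves the covariance of $T^{0,n}$, and the sample covariance has variance of order $n^2/N$ even for independent states. We therefore split the loglikelihood into local terms.

For $j=2^i$, put $b_i(k)=(\lceil k/j\rceil-2)^+j$ and

$$A_i=\sum_{k=1}^n\big[\Lambda\{b_i(k),k\}-\Lambda\{b_i(k),k-1\}\big].$$

If $2j\geqslant n$, then $A_i=\Lambda(0,n)$. Both $b_i$ and $b_{i+1}$ are constant on each block $((t-1)j,tj]$, and both vanish there if $t\leqslant2$. Telescoping within blocks, and then over $i$, gives

$$\Lambda(0,n)=A_0+\sum_{i\geqslant0}\sum_{t=3}^{\lceil n/j\rceil}\Delta_{i,t},\qquad \Delta_{i,t}=\Lambda(b',e')+\Lambda(b,e)-\Lambda(b',e)-\Lambda(b,e'),\tag{4}$$

where $b'=b_{i+1}(tj)$, $b=(t-2)j$, $e=(t-1)j$ and $e'=\min(tj,n)$. The four windows have length at most $4j$, and all contain the overlap $(b,e]$ of length $j$.

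Exchanging the tails of strings on $(b',e]$ and $(b,e']$ produces strings on $(b',e']$ and $(b,e]$. We choose the point of exchange so that the joint log-weight and its derivatives hardly change. The construction uses auxiliary cut variables of the kind familiar from random-cluster methods (Edwards & Sokal, 1988).

Let $u\sim\pi^{b_1,e_1}$ and $w\sim\pi^{b_2,e_2}$ be independent, with both windows containing $(b,b+j]$. Given a spacing $h\in\{1,\ldots,j\}$, put $M=\lfloor j/h\rfloor$. For $s=b,b+h,\ldots,b+(M-1)h$, define

$$I_s=\sum_{k=s+1}^{s+h}\{(\ell_k^{b_1}-\ell_k^s)(u)+(\ell_k^{b_2}-\ell_k^s)(w)\},\qquad \alpha_s=\tfrac12\exp(-2\Gamma-I_s).$$

By Assumption 1, $|\nabla^qI_s|\leqslant2\Gamma$, so $e^{-4\Gamma}/2\leqslant\alpha_s\leqslant1/2$. Toss independent coins with these success probabilities. The *mark* is the first $s$ whose coin succeeds, or $\infty$ if none does. With respect to the noise laws and counting measure, the marked pair $z=(u,w,s)$ has density proportional to $e^{\Phi(z)}$, where

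$$\Phi(z)=\sum_{k=b_1+1}^{e_1}\ell_k^{b_1}(u)+\sum_{k=b_2+1}^{e_2}\ell_k^{b_2}(w)+\sum_{s'<s}\log(1-\alpha_{s'})+\log\alpha_s\tag{5}$$

and $\alpha_\infty=1$. For finite $s$, let $\sigma z$ be the marked pair on $(b_1,e_2]$ and $(b_2,e_1]$ obtained by exchanging all coordinates after $s$ and keeping the mark. Writing $x^{\otimes2}=xx^{\mathrm T}$, put

$$\Psi(z,z')=\nabla^2\Phi(z)+\tfrac12\{\nabla\Phi(z)-\nabla\Phi(z')\}^{\otimes2}.$$

Algorithm 2 has a tuning constant $\delta\in(0,1/2]$. It subsamples the terms of (4), as in the randomized multilevel method of Rhee & Glynn (2015). All strings are drawn independently by Algorithm 1, applied to restarted models.

**Algorithm 2.** *Unbiased estimation of the observed information matrix.*

*Step* 1. For each term $\Lambda(b,e)$ in $A_0$, draw $u,w\sim\pi^{b,e}$ and estimate its Hessian by

$$\sum_{k=b+1}^e\nabla^2\ell_k^b(u)+\tfrac12\{T^{b,e}(u)-T^{b,e}(w)\}^{\otimes2}.$$

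Combine these, with their signs in $A_0$, into $Z_0$.

*Step* 2. Retain each $(i,t)$ in (4) independently with probability $j^{-\delta}$. If it is retained, draw marked pairs $z_1,z_2$ on the windows $(b',e]$ and $(b,e']$, and marked pairs $z_3,z_4$ on $(b',e']$ and $(b,e]$. Use the overlap $(b,e]$ and the spacing $h=\lceil j^{1-\delta}\rceil$.

*Step* 3. Put $G=\Psi(z_3,z_4)-\Psi(z_1,z_2)$. If any mark is infinite, set $Z_{i,t}=G$. Otherwise set $Z_{i,t}=(G+RG')/2$, where

$$G'=\Psi(\sigma z_1,\sigma z_2)-\Psi(\sigma z_3,\sigma z_4),\qquad R=\exp\sum_{l=1}^4\{\Phi(\sigma z_l)-\Phi(z_l)\}.$$

*Step* 4. Return $-Z_0-\sum j^{\delta}Z_{i,t}$, the sum being over the retained terms.

Let $\Sigma_n$ be the average of $N$ independent runs. Unlike $S_n$, it is computed for a given $n$ and not recursively.

**Theorem 3.** *For every model in $\mathcal M_a$ with $a>1$, and all $n,N\geqslant1$, the estimate $\Sigma_n$ is unbiased and uses at most $CnN$ expected calls. Its error satisfies*

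$$E|\Sigma_n+\nabla^2\log p_\theta(y_{1:n})|^2\leqslant\begin{cases}Cn/N,&a>3/2,\ \ \delta<(2a-3)/(2a-1),\\ Cn^{4-2a+(2a-1)\delta}/N,&1<a\leqslant3/2.\end{cases}$$

### 2·3. *Lower bounds: comparing the two problems*

Consider all randomized adaptive algorithms that know the noise laws, learn about the $\ell_k$ only through calls, and make at most $nN$ expected calls on every model in $\mathcal M_a$. Let $\mathcal R_q(n,N)$ be the infimum, over such algorithms, of the worst-case mean squared error for $\nabla^q\log p_\theta(y_{1:n})$ over $\mathcal M_a$.

**Theorem 4.** *There is a constant $N_0=N_0(a,C_0)$ such that the following hold for $n\geqslant1$ and $N\geqslant N_0$.*

(i) *If $a>1$, then $cn/N\leqslant\mathcal R_1(n,N)\leqslant Cn/N$. If $a>3/2$, the same bounds hold for $\mathcal R_2$.*

(ii) *If $1<a\leqslant3/2$ and $\varepsilon>0$, then, with $C$ and $N_0$ now depending also on $\varepsilon$,*

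$$cn^{4-2a}/N\leqslant\mathcal R_2(n,N)\leqslant Cn^{4-2a+\varepsilon}/N.$$

(iii) *If $0<a\leqslant1$ and $\Gamma_n=\sum_{j<n}\gamma_j$, then $\mathcal R_1$ and $\mathcal R_2$ are at least $c\Gamma_n^2$ whenever $2nN\leqslant e^{\Gamma_n}$.*

We have $\Gamma_n\geqslant5n^{1-a}$ for $a<1$, and $\Gamma_n\geqslant5\log n$ for $a=1$. Hence the rate $n/N$ is attainable for the score if and only if $a>1$. For $1<a<3/2$, the smoothing distribution can be sampled exactly at linear cost, and yet no algorithm estimates the information matrix at that rate. At $a=3/2$ we do not know whether the factor $n^\varepsilon$ can be removed. The lower bound in (ii) uses the fact that every simulated step is charged, so it need not apply to a simulator that can skip ahead.

Our algorithms replay noise from different starting points, and this cannot be avoided. Say that an algorithm uses *fresh noise* if every call appends a new draw from $\mu_k$ and only the returned values are seen. It may still branch from any earlier string, resample and look ahead. The bootstrap path-space estimate and its fixed-lag and discounted versions are of this type.

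**Theorem 5.** *Let $a>1$, $n\geqslant2$ and $N\geqslant1$. A fresh-noise algorithm making at most $nN$ expected calls on every model in $\mathcal M_a$ has worst-case mean squared error for the score of at least*

$$c\,\frac nN\min\{n,(nN)^{1/(2a)}\}.$$

*A fresh-noise algorithm that returns a simulated string with law $\pi_n$ for every model in $\mathcal M_a$ makes at least $cn^2$ expected calls on some model.*

For large $N$ the first bound is $cn^2/N$. The quadratic growth that Poyiadjis et al. (2011) found for one estimate is therefore shared, in the worst case over $\mathcal M_a$, by every fresh-noise method.

## 3. Application to parameter estimation

Let $\tilde\theta_n$ be a preliminary estimate, and let $s_n$ and $\mathcal I_n$ be the exact score and observed information matrix at $\tilde\theta_n$. Compute $S_n$ and $\Sigma_n$ at the same point, using new random numbers.

**Corollary 1.** *Suppose that the model belongs to $\mathcal M_a$, with fixed $a>1$ and $C_0$, for all parameter values and data. Suppose that $s_n=O_p(n^{1/2})$ and that $\mathcal I_n/n$ converges in probability to a positive definite matrix. If $\delta$ is small enough, then for any sequence $N=N_n\geqslant1$,*

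$$(\tilde\theta_n+\Sigma_n^{-1}S_n)-(\tilde\theta_n+\mathcal I_n^{-1}s_n)=O_p\{(nN)^{-1/2}\}.$$

*Proof.* For small $\delta$ the exponent of $n$ in Theorem 3 is less than $2$. Hence $(\Sigma_n-\mathcal I_n)/n=o_p(N^{-1/2})$ and $\Sigma_n^{-1}=O_p(n^{-1})$. The difference in the statement equals $\Sigma_n^{-1}(S_n-s_n)+\Sigma_n^{-1}(\mathcal I_n-\Sigma_n)\mathcal I_n^{-1}s_n$, and Theorem 2 completes the proof. $\square$

Whenever the exact Newton step is asymptotically efficient, so is its Monte Carlo version, provided $N_n\to\infty$, however slowly. By comparison, a score bias of order $n/N$ is negligible only if $N/n^{1/2}\to\infty$.

At fixed $\theta$, the increment $S_n-S_{n-1}$ is unbiased for $\nabla\log p_\theta(y_n\mid y_{1:n-1})$. We have not analysed recursions in which $\theta$ is updated from the output of the sampler.

## Appendix

### *Proof of Theorem 1*

The depth has two properties, for $j\in\{1,2,4,\ldots\}$.

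(P1) The event that $u<H(v)$ and the depth equals $j$ depends only on $u$ and the last $j$ coordinates. Indeed, the tests at levels up to $j$ depend only on these, and $u<H_j(v)-\epsilon_j$ already implies $u<H(v)$.

(P2) If the depth exceeds $j$, then $H(v)-2\epsilon_j\leqslant u<H(v)$.

*Exactness.* Call the list of all acceptance decisions and depths so far the trace. It determines $m$ and $r$, where we put $r=m$ between rounds. We show by induction that, given the trace, the law of $v_{1:m}$ is proportional to

$$\psi(v_{r+1:m})\,\pi_m(dv_{1:m})\tag{A1}$$

for some $\psi\geqslant0$ depending on the trace. When $r=m$, this law is $\pi_m$.

An acceptance preserves (A1), because $0\leqslant H\leqslant2\Gamma$ and $e^{-H}\pi_m\otimes\pi^{m,m'}$ is proportional to $\pi_{m'}$. A rejection also preserves it. By (P1), the probability of rejecting with a given depth $J$, after integrating out the block and $U$, is a function of the last $J$ coordinates of $v_{1:m}$.

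For a deletion, put $u=\ell_m(v)-U$. The joint law of $(v_{1:m},u)$ is proportional to

$$\psi(v_{r+1:m})\,e^u\,1\{u<\ell_m(v)\}\,du\ \pi_{m-1}(dv_{1:m-1})\,\mu_m(dv_m).$$

Restrict this to $\{J_m=j\}$. By (P1), the indicator becomes a function of $u$ and the last $j$ coordinates. Integrating out $u$ and $v_m$ gives (A1) for the new $m$ and $r$.

There are countably many finite traces, so the output has law $\pi_n$ provided the algorithm terminates almost surely. Termination follows from the cost bound.

*Cost.* Condition on everything before a round. For an integer $j\geqslant1$, let $j^*$ be the largest power of two not exceeding $j$. Any nonnegative nonincreasing sequence satisfies $\sum_{j\geqslant1}\epsilon_{j^*}\leqslant2\sum_{j\geqslant1}\epsilon_j$. Put $J=0$ on acceptance. Then (P2) gives

$$E(J)\leqslant1+\sum_{j\geqslant1}2\epsilon_{j^*}\leqslant1+4\sum_{t=1}^D\tau_t.\tag{A2}$$

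Imagine that the depths $J_m,J_{m-1},\ldots$ are drawn in advance. They are independent of each other and of $J$, and (P2) gives $\mathrm{pr}(J_k\leqslant j)\geqslant\exp(-2\gamma_{j^*})$. We may therefore bound $J_{m-i}$ by $K_i$, where $K_0,K_1,\ldots$ are independent positive integers, independent of $J$, with $\mathrm{pr}(K_i\leqslant j)=\exp(-2\gamma_{j^*})$. Their mean is at most $1+4\Gamma$.

The integers $t\geqslant0$ such that $K_i\leqslant t-i$ for all $i<t$ are the epochs of a renewal process. Each $t$ is an epoch with probability

$$\prod_{j=1}^t\exp(-2\gamma_{j^*})\geqslant e^{-4\Gamma}.$$

By the elementary renewal theorem, the mean gap between epochs is at most $e^{4\Gamma}$. If $t\geqslant J$ is an epoch, Step 3 stops after at most $t$ deletions. The $J$th positive epoch is such a $t$, so the expected number of deletions is at most $e^{4\Gamma}E(J)$.

Count every acceptance as a gain of $D$. This alters the position only in the last round, and the altered position never exceeds $n+D$. Acceptance has probability at least $e^{-2\Gamma}$, so by (3) and (A2) the expected net gain in each round is at least one. Optional stopping at bounded times and monotone convergence show that the expected number of rounds needed to go from $n-1$ to $n$ is at most $D+1$.

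It remains to bound the expected cost of a round. In Step 1, accept a draw from the noise laws with probability $\exp\sum_k(\ell_k^m-\gamma_0)$. This step then takes at most $De^{2\gamma_0D}+D$ expected calls. Step 2 takes at most $(D+2)J$ calls, and deleting $v_k$ takes at most $2J_k$. Whether $v_k$ is deleted is independent of $J_k$, so Step 3 takes at most $2(1+4\Gamma)e^{4\Gamma}E(J)$ expected calls. $\square$

### *Auxiliary results and proof of Theorem 2*

**Lemma 1.** *Given the two strings, the mark is infinite with probability at most $e^{-cM}$. On pairs with finite mark, $\sigma$ is an involution that preserves the dominating product measure, and*

$$|\nabla^q\Phi(\sigma z)-\nabla^q\Phi(z)|\leqslant2\tau_h\qquad(q=0,1,2).$$

*Proof.* The first claim follows from $\alpha_s\geqslant e^{-4\Gamma}/2$. The second holds because $\sigma$ only reassigns coordinates between the two strings.

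For the inequality, consider the terms of (5). Those with $k\leqslant s$, and the $\alpha_{s'}$ with $s'<s$, involve only coordinates up to $s$, so they do not change. Those with $s<k\leqslant s+h$ combine with $\log\alpha_s$ to give a constant plus $\sum_{k=s+1}^{s+h}\{\ell_k^s(u)+\ell_k^s(w)\}$, which does not change either. For each $k>s+h$ there are at most two terms. Each is matched with a term of $\Phi(\sigma z)$ having the same coordinates after $s$, so their $q$th derivatives differ by at most $\gamma_{k-s}$. $\square$

**Lemma 2.** *Let the model belong to $\mathcal M_a$ with $a>1$, and let $(b,b+j]\subseteq(b_1,e_1]$. Suppose that $\phi$ depends on coordinates up to $b$, and $\phi'$ on coordinates after $b+j$. Then, under $\pi^{b_1,e_1}$, for conjugate exponents $p$ and $p'$,*

$$|\mathrm{cov}(\phi,\phi')|\leqslant Cj^{-(a-1)/2}\|\phi\|_p\|\phi'\|_{p'}.$$

*Proof.* Take a marked pair with both windows equal to $(b_1,e_1]$ and with $h=\lceil j^{1/2}\rceil$. Put $W=\{\phi(u)-\phi(w)\}\{\phi'(u)-\phi'(w)\}$, so that $E(W)=2\,\mathrm{cov}(\phi,\phi')$. The map $\sigma$ reverses the sign of $W$, and a change of variables gives

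$$E(W;\,s<\infty)=\tfrac12E\big[W\{1-e^{\Phi(\sigma z)-\Phi(z)}\};\,s<\infty\big].$$

By Lemma 1, $|E(W)|\leqslant C(\tau_h+e^{-cM})E|W|$. The result follows from $\tau_h\leqslant Ch^{1-a}$, $M\geqslant j^{1/2}/4$ and Hölder's inequality. $\square$

**Lemma 3.** *Let the model belong to $\mathcal M_a$ with $a>1$. Under $\pi^{b,e}$,*

$$\|T^{b,e}-E(T^{b,e})\|_4\leqslant C(e-b)^{1/2}.$$

*Proof.* It suffices to treat one component of $T^{0,n}$. We first use the classical doubling argument for mixing sequences (Ibragimov, 1975).

Fix $j\geqslant1$. Let $\xi_t$ be centred variables with $|\xi_t|\leqslant2$, where $\xi_t$ depends only on coordinates in $((t-4)j,tj]$. Let $\beta_p(m)$ be the largest $L_p$ norm of a sum of at most $m$ consecutive $\xi_t$.

Split a sum of at most $2m$ terms into two sums $W$ and $W'$ of at most $m$ terms each, separated by $g=\lceil m^{1/4}\rceil+3$ omitted terms; $W'$ may be empty. Lemma 2 applies to functions of $W$ and $W'$ with coefficient $\rho_m=Cm^{-(a-1)/8}$. Expand $(W+W')^2$ and $(W+W')^4$, and apply it to each mixed moment. This gives

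$$\begin{aligned}\beta_2(2m)&\leqslant(2+2\rho_m)^{1/2}\beta_2(m)+2g,\\ \beta_4(2m)&\leqslant\{(2+14\rho_m)\beta_4(m)^4+6\beta_2(m)^4\}^{1/4}+2g.\end{aligned}$$

Both $\rho_m$ and $gm^{-1/2}$ are summable over powers of two, so the first inequality gives $\beta_2(m)\leqslant Cm^{1/2}$. For large $m$ the second then gives $\beta_4(2m)\leqslant3^{1/4}\beta_4(m)+Cm^{1/2}$. Since $3^{1/4}<2^{1/2}$, we obtain $\beta_4(m)\leqslant Cm^{1/2}$, uniformly in $j$.

Now write

$$\nabla\ell_k=\nabla\ell_k^{b_0(k)}+\sum_{i:\,2^i<n}\{\nabla\ell_k^{b_{i+1}(k)}-\nabla\ell_k^{b_i(k)}\}.$$

After summation over $k$ and centring, the first term has $L_4$ norm at most $Cn^{1/2}$, by the case $j=1$. For $j=2^i$, the sum of the $i$th differences over $k\in((t-1)j,tj]$ is bounded by $j\gamma_j$, and depends only on coordinates in $((t-4)j,tj]$. Level $i$ therefore contributes at most $Cj\gamma_j(n/j)^{1/2}$. Finally, $j^{1/2}\gamma_j$ is summable over powers of two. $\square$

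Theorem 2 follows from Fisher's identity, Theorem 1, Lemma 3 and the independence of the $N$ copies. $\square$

### *Proof of Theorem 3*

It suffices to take $N=1$.

*Unbiasedness.* The probabilities of the possible marks sum to one identically in $\theta$. Hence the total mass of $e^\Phi$ is $\exp\{\Lambda(b_1,e_1)+\Lambda(b_2,e_2)\}$. By Louis' identity, for independent marked pairs $z$ and $z'$ on these windows,

$$\nabla^2\{\Lambda(b_1,e_1)+\Lambda(b_2,e_2)\}=E\{\nabla^2\Phi(z)\}+\mathrm{cov}\{\nabla\Phi(z)\}=E\{\Psi(z,z')\}.$$

Thus $E(G)=\nabla^2\Delta_{i,t}$. The same identity without marks gives $E(Z_0)=\nabla^2A_0$.

Let $\Omega$ be the event that all four marks are finite. The map

$$(z_1,z_2,z_3,z_4)\mapsto(\sigma z_3,\sigma z_4,\sigma z_1,\sigma z_2)$$

is an involution of $\Omega$ that preserves the dominating measure. It multiplies the joint density by $R$ and turns $G$ into $G'$. Hence $E(RG';\Omega)=E(G;\Omega)$ and $E(Z_{i,t})=\nabla^2\Delta_{i,t}$. Unbiasedness now follows from (4).

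*Variance.* Let $T_l$ be the gradient of the first two sums in (5) for $z_l$, and put

$$\Xi=j+|T_1-T_2|^2+|T_3-T_4|^2.$$

This does not depend on the marks, and $E(\Xi^2)\leqslant Cj^2$ by Lemma 3. The first two derivatives of $\log\alpha_s$ and $\log(1-\alpha_s)$ are bounded, and $j^\delta/4\leqslant M\leqslant j^{1/2}$. Therefore

$$|\nabla\Phi(z_l)-T_l|\leqslant Cj^{1/2},\qquad|\nabla^2\Phi(z_l)|\leqslant Cj,\qquad |G|\leqslant C\Xi.$$

On $\Omega$, Lemma 1 gives $|G+G'|\leqslant C\tau_h\Xi$ and $|R-1|\leqslant C\tau_h$. Since $2Z_{i,t}=R(G+G')+(1-R)G$ there, we have $|Z_{i,t}|\leqslant C\tau_h\Xi$ on $\Omega$. Given the strings, $\Omega$ fails with probability at most $4e^{-cM}$. It follows that

$$E|Z_{i,t}|^2\leqslant Cj^2(\tau_h^2+e^{-cM})\leqslant Cj^{2-2(a-1)(1-\delta)}.$$

Subsampling multiplies this second moment by $j^\delta$. There are at most $n/j$ terms at level $i$, and all terms are independent. Also $Z_0$ is a sum of at most $2n$ independent bounded terms. The total variance is therefore at most

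$$Cn+Cn\sum_{j=2^i<n}j^{3-2a+(2a-1)\delta},$$

which gives both bounds.

*Cost.* By Theorem 1, a retained term at level $i$ takes at most $Cj$ expected calls, including those for the marks and the exchanged strings. The total is at most $Cn+C\sum_i(n/j)j^{1-\delta}\leqslant Cn$. $\square$

### *Proof of Theorem 4*

The upper bounds follow from Theorems 2 and 3, using $\lfloor N/N_0\rfloor$ runs.

For the lower bounds, put $B=nN$. Let the noise be uniform on $[0,1]$, let $\theta$ be scalar, and evaluate derivatives at $\theta=0$. Each construction below is a state space model, up to an additive constant in $\ell_k$: take $X_k=V_{1:k}$ and binary observations, all equal to one, with success probability a small constant times $e^{\ell_k}$ for $\theta$ near zero.

We use Le Cam's testing argument. Suppose that the target concentrates near $t_0$ under one prior on models and near $t_1$ under another. If the two laws of the algorithm's transcript are within total variation distance $1/2$, then its worst-case mean squared error is at least $c(t_1-t_0)^2$.

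In (i) and (ii), a call reveals at most one of a collection of independent random signs. These have mean zero under the first prior, and means of absolute value at most $\eta\leqslant1/2$ under the second. By the chain rule, the Kullback–Leibler divergence between the transcripts is at most $\eta^2$ times the expected number of distinct signs revealed under the first prior. By Pinsker's inequality, it is enough that this product be at most $1/4$.

(i) Divide $[0,1]$ into $K$ equal cells. Let $\ell_k=(\theta+\theta^2/2)\chi_k(v_k)$, where $\chi_k$ takes an independent random sign on each cell. The signs have mean $0$ under the first prior and $\eta=B^{-1/2}/2$ under the second. As $K\to\infty$, the first two derivatives of the loglikelihood converge in probability to $(0,n)$ and to $(n\eta,\,n+n\eta-n\eta^2)$, respectively. Both risks are therefore at least $cn^2/B=cn/N$.

(ii) By (i), we may suppose that $n\geqslant6$. Put $L=\lfloor n/3\rfloor$, $\zeta_k=\mathrm{sign}(v_k-1/2)$ and $W=\sum_{k=1}^L\zeta_k$. Divide $[0,1]^L$ into $(2K)^L$ equal cubes, and let $\chi(v_{1:L})$ be a sign that is constant on each cube. Define

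$$\ell_k=\theta\zeta_k\quad(k\leqslant L),\qquad \ell_k=(3L)^{-a}\chi(v_{1:L})\quad(2L<k\leqslant3L),$$

with $\ell_k=0$ otherwise. This model belongs to $\mathcal M_a$ for every $\chi$. Its likelihood is proportional to $E\{e^{\theta W}(1+\lambda\chi)\}$, where $\lambda=\tanh\{L(3L)^{-a}\}\geqslant cL^{1-a}$. The second derivative of the loglikelihood is thus the variance of $W$ under the density proportional to $1+\lambda\chi$.

Let $\omega=[\mathrm{sign}(W^2-L)-E\{\mathrm{sign}(W^2-L)\}]/2$. Then $|\omega|\leqslant1$ and $E(\omega)=E(W\omega)=0$. Moreover,

$$E(W^2\omega)=E|W^2-L|/2\geqslant cL,$$

by Hölder's inequality, because $E(W^2-L)^2=2L(L-1)$ and $E(W^2-L)^4\leqslant CL^4$.

Choose the values of $\chi$ independently on the cubes, with mean $0$ under the first prior and $\eta\omega$ under the second, where $\eta=(L/B)^{1/2}/2$. As $K\to\infty$, the target converges in probability to $L$ and to $L+\lambda\eta E(W^2\omega)$, respectively.

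To see $\chi(v_{1:L})$, the algorithm must extend $v_{1:L}$ through times $L+1,\ldots,2L$. Different strings $v_{1:L}$ share none of these calls. Hence at most $B/L$ distinct signs are revealed on average, and

$$\mathcal R_2(n,N)\geqslant c(\lambda\eta L)^2\geqslant cL^{5-2a}/B\geqslant cn^{4-2a}/N.$$

(iii) Divide $[0,1]$ into $K=\lceil e^{\Gamma_n}\rceil$ equal cells, and run the algorithm on the model with all $\ell_k=0$. For some cell $Q$, the probability that it ever uses a first coordinate in $Q$ is at most $B/K\leqslant1/2$.

The model $\ell_k=\gamma_{k-1}(1+\theta)1(v_1\in Q)$ belongs to $\mathcal M_a$, and it produces the same transcript unless that event occurs. In this model the posterior probability $\nu$ of $\{V_1\in Q\}$ lies in $[1/3,2/3]$. The first two derivatives of the loglikelihood are $\nu\Gamma_n$ and $\nu(1-\nu)\Gamma_n^2$, whereas both vanish in the first model. Since $\Gamma_n\geqslant5$, both risks are at least $c\Gamma_n^2$. $\square$

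### *Proof of Theorem 5*

Keep the notation $B$ and $\zeta_k$, and again take $\theta=0$. Divide time into $\lfloor n/(2L)\rfloor$ blocks of length $2L$, with $\ell_k=0$ at the remaining times.

In the first half of a block, let $\ell_k=\theta\zeta_k$. Let $W$ be the sum of these $\zeta_k$, and put $\omega=\mathrm{sign}(W)$. In the second half, let $\ell_k=\log(1+x_k)$, where $x_k$ is the $v_k$-quantile of the density $1+12\eta\omega x$ on $[-1/2,1/2]$. Here $0\leqslant12\eta\leqslant(2L)^{-a}$.

These densities are at least $1/2$, and changing $\omega$ changes their distribution functions by at most $3\eta$. It therefore changes $x_k$ by at most $6\eta$ and $\ell_k$ by at most $12\eta$. Hence the model belongs to $\mathcal M_a$.

Integrating out the second half of a block leaves the weight $(1+\eta\omega)^L$. Since $L\eta\leqslant1$ and $E|W|\geqslant cL^{1/2}$, the score is

$$s(\eta)=\Big\lfloor\frac n{2L}\Big\rfloor\frac{E|W|\,\{(1+\eta)^L-(1-\eta)^L\}}{2E\{(1+\eta\omega)^L\}}\geqslant cnL^{1/2}\eta,\tag{A3}$$

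and $s(0)=0$. Between the transcripts under $0$ and $\eta$, each fresh-noise call contributes a divergence of at most

$$-\int_{-1/2}^{1/2}\log(1+12\eta x)\,dx\leqslant8\eta^2.$$

For the first claim, take $12\eta=2^{-a}B^{-1/2}$ and $L=\min\{\lfloor n/2\rfloor,\lfloor B^{1/(2a)}\rfloor\}$. The total divergence is then at most $1/18$. Le Cam's argument and (A3) give a mean squared error of at least $cn^2L/B$, as required.

For the second claim, take $L=\lfloor n/2\rfloor$, and let $B_0$ be the expected number of calls when $\eta=0$. The value of $W$ on the returned string is a function of the transcript, and has mean $s(\eta)$. Let $P_0$ and $P_\eta$ be the densities of the transcript with respect to a common measure. The Cauchy–Schwarz inequality gives

$$s(\eta)^2\leqslant2\{E_0(W^2)+E_\eta(W^2)\}\int(P_0^{1/2}-P_\eta^{1/2})^2\leqslant16\eta^2B_0\{E_0(W^2)+E_\eta(W^2)\},$$

because the integral is at most the Kullback–Leibler divergence. As $\eta\to0$, both second moments tend to $L$. By (A3), $cn^2L\leqslant32B_0L$, so $B_0\geqslant cn^2$. $\square$
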